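\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mthm}{Main result}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pol}{\mathcal{P}}

\begin{document}
\title[Controllability of the cubic NLS via plane-wave pulses]{Controllability of the cubic Schr\"odinger equation via plane-wave pulses: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Sarychev. The defocusing cubic Schr\"odinger equation on $\mathbb{T}^d$, with an additive control acting on $2^d$ suitable Fourier modes, is approximately controllable in $H^s(\mathbb{T}^d)$, $s>d/2$, and controllable in every finite-dimensional projection, in any time $T>0$. We linearize around a train of large plane-wave pulses. The linearized equation is solved in closed form and can translate the state by any trigonometric polynomial. A single limit, justified by continuous dependence on a parameter, thus replaces the iterated approximations of the earlier proofs. Global well-posedness is not used. We also reprove that finitely many controlled modes never give exact controllability.
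\end{abstract}
\maketitle

\section{Introduction}

Agrachev and Sarychev \cite{AS} showed that the two-dimensional Euler and Navier--Stokes equations can be approximately controlled by a force acting on a few Fourier modes. Sarychev \cite{Sar} carried their method over to the defocusing cubic Schr\"odinger equation (NLS)
\begin{equation}\label{nls}
-i\partial_t u+\Delta u=|u|^2u+V(t,x),\qquad u|_{t=0}=u^0,
\end{equation}
on the torus $\mathbb{T}^d=\mathbb{R}^d/2\pi\mathbb{Z}^d$, with the source term
\begin{equation}\label{source}
V(t,x)=\sum_{k\in\K}v_k(t)e_k(x),\qquad e_k(x)=e^{ik\cdot x}.
\end{equation}
Here $\K\subset\mathbb{Z}^d$ is finite and the complex-valued functions $v_k$ are the controls. Working in $H^s(\mathbb{T}^d)$, $s>d/2$, he proved that a suitable set of $2^d$ modes gives approximate controllability and controllability in finite-dimensional projections. He also proved that no finite set gives exact controllability.

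The proof of the positive result in \cite{Sar}, like the later ones known to us, produces new control directions in stages. Each stage is a singular limit that uses the approximate motions of the preceding stage. We give a proof in which all directions are produced \emph{exactly}, in a linear ordinary differential equation, and the NLS is compared with that equation only afterwards. The analysis reduces to one application of Gronwall's inequality.

The results are stated in Section~\ref{setting}, and the method is compared with earlier work in Section~\ref{outline}. Sections~\ref{prel}--\ref{proofs} contain the complete proof of the positive result. Section~\ref{lack} proves the negative one, and Section~\ref{sat} treats other sets of controlled modes.

\section{Problem setting and main results}\label{setting}

\subsection{Controllability: notation and definitions}

Fix $d\geq1$ and $s>d/2$. Let $H=H^s(\mathbb{T}^d;\mathbb{C})$, with norm $\|\cdot\|$. Denote by $\Pol$ the dense subspace of trigonometric polynomials, and put $\F=\operatorname{Span}_{\mathbb{C}}\{e_k\mid k\in\K\}$. Solutions are always mild solutions, continuous in time with values in $H$ (see Section~\ref{prel}).

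The \emph{attainable set} $\A_{T,u^0}$ consists of the values $u(T)$, where $V$ ranges over the controls in $L^1(0,T;\F)$ for which \eqref{nls} has a solution on $[0,T]$. The equation is \emph{approximately controllable} from $u^0$ in time $T$ if $\A_{T,u^0}$ is dense in $H$. It is \emph{controllable in finite-dimensional projections} from $u^0$ in time $T$ if $\Pi(\A_{T,u^0})=\mathbb{R}^n$ for every $n$ and every continuous real-linear surjection $\Pi:H\to\mathbb{R}^n$. This includes the $L^2$-orthogonal and the $H^s$-orthogonal projection onto any finite-dimensional subspace of $H$.

\subsection{Main results}

Both statements are due to Sarychev \cite{Sar}.

\begin{mthm}[controllability by $2^d$ modes]\label{main1}
Let $\K=\{0,1\}^d$. For all $s>d/2$, $u^0\in H^s(\mathbb{T}^d)$ and $T>0$, the equation \eqref{nls}--\eqref{source} is approximately controllable and controllable in finite-dimensional projections from $u^0$ in time $T$. Controls in $C_c^\infty((0,T);\F)$ suffice for both properties.
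\end{mthm}

\begin{mthm}[no exact controllability]\label{main2}
Let $\K\subset\mathbb{Z}^d$ be finite. For all $s>d/2$, $u^0\in H^s(\mathbb{T}^d)$ and $T>0$, the set $\A_{T,u^0}$ is covered by countably many compact subsets of $H^s(\mathbb{T}^d)$. In particular its complement is dense.
\end{mthm}

\section{Outline of the proof: pulses, reflections, translations. Earlier approaches}\label{outline}

We look for a trajectory of the form $\eps^{-1}\zeta(t/\eps^2)+v(t/\eps^2)$, where $\zeta$ vanishes at both ends of the time interval. At each moment $\zeta$ is a multiple of \emph{one} controlled exponential $e_k$. Then $|\zeta|^2\zeta$ is a multiple of $e_k$ too, so the control can cancel every term that is singular in $\eps$. The remaining equation for $v$ is polynomial in $\eps$, and at $\eps=0$ it is linear and free of dispersion.

In this linear equation a suitable pulse in the mode $k$ acts as $\exp(\pm\pi J_k)$, where $J_kv=e_{2k}\bar v$. The involution $J_k$ reflects frequencies through the point $k$. By placing a translation between two opposite pulses we obtain a new translation. The reflections through the vertices of the unit cube generate all shifts by $2\mathbb{Z}^d$, and $\{0,1\}^d+2\mathbb{Z}^d=\mathbb{Z}^d$. Hence the linear equation can translate its state by any trigonometric polynomial.

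The closest earlier work is the following.

\begin{itemize}
\item \emph{Lie extensions.} In \cite{Sar} the modes $2m-n$ are added one at a time by resonant fast-oscillating controls. This requires continuity in a relaxation metric, integral constraints to remove an obstructing term, and a continuous family of controls at each stage. None of these is needed here.

\item \emph{Scaling and saturation.} Glatt-Holtz, Herzog and Mattingly \cite{GHM} replace oscillations by large controls on short intervals; see also \cite{N1}. This method is applied to Schr\"odinger equations by Liu, Lu and Shi \cite{LLS} and by Buffe, Duca and Parada \cite{BDP}. One limit realizes the translations by $\F$. A second one passes from a direction $\varphi$ to $i|\varphi|^2\varphi$, and it is nested inside itself to reach higher frequencies. For controllability in projections, continuity and uniformity in the target must be carried through all these limits; this is the uniform saturation of \cite{GHM}. In our proof no limits are nested, and continuity in the target is automatic, because the control is an affine function of it. The saturation method has a wider scope: \cite{BDP} proves small-time approximate controllability on compact manifolds, for other powers, and, for large $d$, with fewer than $2^d$ control profiles.

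\item \emph{Return method.} Linearizing around a large trajectory that starts and ends at zero is Coron's idea \cite{Cor}. Nersesyan \cite{N2} adapted it to forces with finitely many modes for the Navier--Stokes system, obtained controls affine in the target, and remarked that the method applies to other equations, including the complex Ginzburg--Landau equation; see also \cite{Mon}. Our substitution is the cubic analogue of his. In \cite{N2} the control space is enlarged to absorb the self-interaction of the reference trajectory. The linearized equation is then shown to be approximately controllable by duality, using an observable family of irregular functions of time. Plane-wave pulses make both steps unnecessary.
\end{itemize}

The reflections $l\mapsto 2k-l$ occur already in \cite{Sar}. Chen, Xiang and Zhang \cite{CXZ} obtain them from the operator $v\mapsto e_k^2\bar v$ in the NLS linearized along a random trajectory. Conjugating available motions by reversible ones is a classical device of geometric control \cite{Jur}. The topological argument for projections follows \cite{AS,GHM}, and the compactness argument of Section~\ref{lack} follows \cite{BMS,Sar}. What is new, as far as we know, is the choice of the pulses and the resulting exact construction in Lemma~\ref{transl}.

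\section{Preliminaries: dependence of solutions on the data}\label{prel}

Since $s>d/2$, the space $H$ is an algebra: $\|fg\|\leq C\|f\|\|g\|$. Complex conjugation is an isometry of $H$, and $S(t)=e^{-it\Delta}$ is a strongly continuous unitary group on $H$.

Fix $L>0$. For data $p=(\mu,v^0,(a_{jl}))$, with $\mu\in\mathbb{R}$, $v^0\in H$ and $a_{jl}\in L^1(0,L;H)$, consider the problem
\begin{equation}\label{gen}
-i\partial_tv+\mu\Delta v=G_p(t,v):=\sum_{j+l\leq3}a_{jl}(t)v^j\bar v^l,\qquad v(0)=v^0 .
\end{equation}
A (mild) solution on $[0,L]$ is a fixed point in $C([0,L];H)$ of the map
\[
(\Gamma_pv)(t)=S(\mu t)v^0+i\int_0^tS(\mu(t-\tau))\,G_p(\tau,v(\tau))\,d\tau .
\]
The following fact is standard. Note that $\mu=0$ is allowed.

\begin{lem}[continuous dependence]\label{cont}
Solutions of \eqref{gen} are unique. The set of data $p$ for which a solution exists on $[0,L]$ is open, and on this set the map $p\mapsto v\in C([0,L];H)$ is continuous.
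\end{lem}

\begin{proof}
On the ball $\|v\|\leq R$, the map $G_p(t,\cdot)$ is bounded by, and Lipschitz with constant, $\beta_p(t)=C_R\sum\|a_{jl}(t)\|$. This function is integrable. The contraction principle therefore gives a unique local solution, which continues as long as its norm stays bounded.

Let $p_n\to p$, let $v=\Gamma_pv$ on $[0,L]$, and take $R=1+\max_t\|v(t)\|$. For $f\in H$ put $\omega_n(f)=\max_{0\leq t\leq L}\|S(\mu_nt)f-S(\mu t)f\|$, so that $\omega_n(f)\leq2\|f\|$ and $\omega_n(f)\to0$. The number $\delta_n=\max_t\|(\Gamma_{p_n}v-\Gamma_pv)(t)\|$ is at most
\[
\|v_n^0-v^0\|+\omega_n(v^0)+\int_0^L\Big(\|(G_{p_n}-G_p)(\tau,v(\tau))\|+\omega_n\big(G_p(\tau,v(\tau))\big)\Big)d\tau .
\]
It tends to $0$, by the convergence of the data and by dominated convergence. As long as the solution $v_n$ with data $p_n$ stays in the ball of radius $R$,
\[
\|v_n(t)-v(t)\|\leq\delta_n+\int_0^t\beta_{p_n}(\tau)\|v_n(\tau)-v(\tau)\|\,d\tau .
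\]
Gronwall's inequality gives $\|v_n(t)-v(t)\|\leq\delta_n\exp\|\beta_{p_n}\|_{L^1}\to0$. So for large $n$ the solution $v_n$ never reaches the boundary of the ball, exists on $[0,L]$, and converges uniformly to $v$.
\end{proof}

\begin{remark}
Unlike \cite{Sar}, we do not invoke global existence for \eqref{nls}. The equation is energy-supercritical for $d\geq5$, and some supercritical defocusing Schr\"odinger equations on tori have solutions that blow up \cite{CGSS}.
\end{remark}

\section{Plane-wave pulses and translations}\label{pulses}

\subsection{Rescaling around a train of pulses}

\begin{definition}
An \emph{admissible pair} of length $L$ consists of two functions $\zeta,g\in C_c^\infty((0,L);\F)$ such that each value $\zeta(\tau)$ is a complex multiple of a single exponential $e_k$, $k\in\K$. The index $k$ may depend on $\tau$.
\end{definition}

To such a pair and a number $\eps\in\mathbb{R}$ we attach the following equation on $[0,L]$, which is of the form \eqref{gen}:
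\begin{equation}\label{resc}
-i\partial_\tau v+\eps^2\Delta v=2|\zeta|^2v+\zeta^2\bar v+g+\eps\,(2\zeta|v|^2+\bar\zeta v^2)+\eps^2|v|^2v .
\end{equation}

\begin{lem}[rescaling]\label{scale}
If $\eps>0$ and $v$ solves \eqref{resc} on $[0,L]$, then a control in $C_c^\infty((0,\eps^2L);\F)$ steers \eqref{nls} from $v(0)$ to $v(L)$ in time $\eps^2L$.
\end{lem}

\begin{proof}
Put $U=\eps^{-1}\zeta+v$. Expanding $U^2\bar U$, we see that the right-hand side of \eqref{resc} equals $\eps^2|U|^2U-\eps^{-1}|\zeta|^2\zeta+g$. Since $\zeta$ is smooth, it follows that $u(t)=U(t/\eps^2)$ is a mild solution of \eqref{nls} with
\begin{equation}\label{control}
V(t)=\Big(\eps^{-2}g+\eps^{-1}\Delta\zeta-\eps^{-3}\big(i\partial_\tau\zeta+|\zeta|^2\zeta\big)\Big)(t/\eps^2).
\end{equation}
This control takes values in $\F$, because $|\zeta|^2$ does not depend on $x$. Finally, $U=v$ at $\tau=0$ and at $\tau=L$.
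\end{proof}

\subsection{The linear equation: exact translations}

At $\eps=0$ the equation \eqref{resc} becomes
\begin{equation}\label{lin}
-i\partial_\tau v=2|\zeta|^2v+\zeta^2\bar v+g .
\end{equation}
This is a real-linear ordinary differential equation in $H$ with bounded coefficients, so its solutions exist on $[0,L]$. We say that the pair $(\zeta,g)$ \emph{realizes} the map $v(0)\mapsto v(L)$ of $H$ into itself. We use two rules.
\begin{enumerate}
\item[(a)] A concatenation of admissible pairs is admissible and realizes the composition of the corresponding maps.
\item[(b)] If $(\zeta,g)$ realizes the translation $y\mapsto y+h$ and $b\in\mathbb{R}$, then $(\zeta,bg)$ realizes $y\mapsto y+bh$. Indeed, $v(L)$ is real-linear in $(v(0),g)$.
\end{enumerate}
Let $X$ be the set of $h\in H$ such that some admissible pair realizes the translation by $h$. By (a) and (b), it is a real vector space. For $k\in\mathbb{Z}^d$ define the bounded real-linear operator
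\[
J_kw=e_{2k}\bar w,\qquad J_k^2=I .
\]

\begin{lem}[exact translations]\label{transl}
The space $X$ contains $\F$ and is invariant under $J_k$ for each $k\in\K$. If $\K=\{0,1\}^d$, then $X\supset\Pol$.
\end{lem}

\begin{proof}
Fix a real function $\rho\in C_c^\infty(0,1)$ with $\int_0^1\rho^2=\pi$, and put $\theta(\tau)=\int_0^\tau\rho^2$. For $h\in\F$ the pair $\zeta=0$, $g=-i\rho^2h/\pi$ realizes the translation by $h$. Thus $\F\subset X$.

For $k\in\K$ consider the two \emph{pulses}
\[
\zeta=e^{\mp i\pi/4}\rho\,e^{2i\theta}e_k,\qquad g=0 .
\]
Here $|\zeta|^2=\theta'$ and $\zeta^2=\mp i\theta'e^{4i\theta}e_{2k}$, so the substitution $v=e^{2i\theta}w$ turns \eqref{lin} into $\partial_\tau w=\pm\theta'J_kw$. As $\theta(0)=0$ and $\theta(1)=\pi$, we have $v=w$ at both ends. The pulses therefore realize the mutually inverse maps
\[
P_\pm=\exp(\pm\pi J_k)=(\cosh\pi)I\pm(\sinh\pi)J_k .
\]
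Let $h\in X$. By (a), the map $y\mapsto P_+(P_-y+h)=y+P_+h$ is realized. Hence $P_+h\in X$, and $J_kh=(P_+h-(\cosh\pi)h)/\sinh\pi\in X$.

Now let $\K=\{0,1\}^d$. The operators $J_kJ_0$ and $J_0J_k$ are the multiplications by $e_{2k}$ and $e_{-2k}$. Since $\K$ contains $0$ and the coordinate unit vectors, $X$ is invariant under multiplication by $e_{2l}$ for all $l\in\mathbb{Z}^d$. So $X$ contains $\mathbb{C}e_m$ for every $m\in\K+2\mathbb{Z}^d=\mathbb{Z}^d$.
\end{proof}

\subsection{Return to the nonlinear equation}

Given $h_1,\dots,h_n\in\Pol$ and $b\in\mathbb{R}^n$, we write $h(b)=\sum_jb_jh_j$.

\begin{proposition}[approximate translations]\label{jump}
Let $\K=\{0,1\}^d$ and $h_1,\dots,h_n\in\Pol$. There are $L>0$ and a continuous $H$-valued map $\Psi$, defined on an open neighbourhood of $\{0\}\times H\times\mathbb{R}^n$ in $\mathbb{R}\times H\times\mathbb{R}^n$, such that
\[
\Psi(0,y,b)=y+h(b),\qquad \Psi(\eps,y,b)\in\A_{\eps^2L,\,y}\quad\text{for }\eps>0 .
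\]
\end{proposition}

\begin{proof}
By Lemma~\ref{transl}, some pair $(\zeta_j,g_j)$ realizes the translation by $h_j$. Concatenate the pairs $(\zeta_j,b_jg_j)$, $j=1,\dots,n$. The resulting pair $(\zeta,g_b)$ realizes the translation by $h(b)$. Its length $L$ and the function $\zeta$ do not depend on $b$, and $g_b$ is linear in $b$.

Put $\Psi(\eps,y,b)=v(L)$ whenever \eqref{resc}, with this pair and with $v(0)=y$, has a solution on $[0,L]$. The data of this problem depend continuously on $(\eps,y,b)$, and the solution exists for $\eps=0$. Lemmas~\ref{cont} and~\ref{scale} give the assertions.
\end{proof}

\section{Proof of controllability (Main result 1)}\label{proofs}

Let $\K=\{0,1\}^d$, and fix $u^0\in H$ and $T>0$.

\subsection{Arriving at the prescribed time}

We first need one trajectory from $u^0$ that exists on all of $[0,T]$. By Lemma~\ref{cont} applied at the zero solution, there is $r>0$ such that uncontrolled solutions with initial norm less than $r$ exist on $[0,T]$. Choose $h\in\Pol$ with $\|u^0+h\|<r$. By Proposition~\ref{jump} with $n=1$, $h_1=h$, $b=1$ and small $\eps$, we can steer $u^0$ to a point of norm less than $r$ in a time less than $T/2$. Then we switch the control off. We fix the resulting trajectory $\tilde u\in C([0,T];H)$.

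Now take any $h_1,\dots,h_n\in\Pol$, with $L$ and $\Psi$ as in Proposition~\ref{jump}, and any compact set $B\subset\mathbb{R}^n$. We follow $\tilde u$ up to time $T-\eps^2L$ and then apply the pulses. That is, we put
\[
\Phi_\eps(b)=\Psi\big(\eps,\tilde u(T-\eps^2L),b\big).
\]
The domain of $\Psi$ is open and $B$ is compact, so $(\eps,b)\mapsto\Phi_\eps(b)$ is defined and uniformly continuous on $[0,\eps_0]\times B$ for some $\eps_0>0$ with $\eps_0^2L<T/2$. Hence, for $0<\eps\leq\eps_0$, the maps $\Phi_\eps:B\to\A_{T,u^0}$ are continuous, and
\begin{equation}\label{limit}
\Phi_\eps(b)\to\tilde u(T)+h(b)\quad\text{uniformly on $B$ as }\eps\to0 .
\end{equation}
By Lemma~\ref{scale}, the controls used belong to $C_c^\infty((0,T);\F)$.

\subsection{Approximate controllability}

By \eqref{limit}, the closure of $\A_{T,u^0}$ contains $\tilde u(T)+\Pol$, which is dense in $H$. \qed

\subsection{Controllability in projections}\label{proj}

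Let $\Pi:H\to\mathbb{R}^n$ be a continuous real-linear surjection, and let $q\in\mathbb{R}^n$. The subspace $\Pi(\Pol)$ is dense in $\mathbb{R}^n$, hence equal to it. So we can choose $h_1,\dots,h_n\in\Pol$ with $\Pi h(b)=b$ for all $b$.

Let $B$ be the closed unit ball with centre $q-\Pi\tilde u(T)$. By \eqref{limit}, the continuous maps
\[
b\mapsto b+q-\Pi\Phi_\eps(b)
\]
converge uniformly on $B$ to the centre of $B$. For small $\eps>0$ such a map sends $B$ into itself, and by Brouwer's theorem it has a fixed point $b$. Then $\Phi_\eps(b)\in\A_{T,u^0}$ and $\Pi\Phi_\eps(b)=q$. \qed

\begin{remark}
As in \cite{Sar}, the controls may be taken from any linear subspace $\mathcal{D}$ that is dense in $L^1(0,T;\F)$. Indeed, by \eqref{control}, for fixed $\eps$ the control leading to $\Phi_\eps(b)$ has the form $V_0+\sum_jb_jV_j$. Replace $V_0,\dots,V_n$ by nearby elements of $\mathcal{D}$. By Lemma~\ref{cont} and the compactness of $B$, the end point remains defined and continuous in $b$, and it changes uniformly as little as we wish. Both arguments above then apply unchanged.
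\end{remark}

\section{Proof of the lack of exact controllability (Main result 2)}\label{lack}

Let $\K$ be any finite set. For $V\in L^1(0,T;\F)$ the function
\[
W(t)=i\int_0^tS(t-\tau)V(\tau)\,d\tau
\]
belongs to the Sobolev space $\mathbf{W}^{1,1}(0,T;\F)$. A function $u=v+W$ solves \eqref{nls} if and only if
\begin{equation}\label{shift}
-i\partial_tv+\Delta v=|v+W|^2(v+W),\qquad v(0)=u^0 .
\end{equation}
This problem has the form \eqref{gen} for every $W\in L^3(0,T;\F)$. By H\"older's inequality its coefficients depend continuously on $W\in L^3$. By Lemma~\ref{cont}, the map $\Theta(W,z)=v(T)+z$ is defined and continuous on an open subset of $Y=L^3(0,T;\F)\times\F$, namely wherever \eqref{shift} is solvable on $[0,T]$. Like any open subset of a metric space, this subset is a countable union of closed sets $Z_j$.

Let $C_m$ be the closure in $Y$ of $\{(W,W(T))\mid\|W\|_{\mathbf{W}^{1,1}}\leq m\}$. Since $\dim\F<\infty$, the embedding of $\mathbf{W}^{1,1}(0,T;\F)$ in $L^3(0,T;\F)$ is compact, and so $C_m$ is compact. As $u(T)=\Theta(W,W(T))$, we obtain
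\[
\A_{T,u^0}\subset\bigcup_{j,m\geq1}\Theta(Z_j\cap C_m).
\]
Each set on the right is compact, hence nowhere dense in the infinite-dimensional space $H$. By Baire's theorem the complement of the union is dense. \qed

\section{Other saturating sets of controlled modes}\label{sat}

A finite set $\K\subset\mathbb{Z}^d$ is \emph{saturating} in the sense of \cite[Section 8]{Sar} if $\mathbb{Z}^d$ is the only subset of $\mathbb{Z}^d$ that contains $\K$ and is stable under $(m,n)\mapsto2m-n$. The criterion of \cite{Sar} covers all such sets, and so does our proof.

\begin{proposition}[arbitrary saturating sets]
The conclusions of Main result~\ref{main1} hold for every saturating set $\K$.
\end{proposition}

\begin{proof}
The choice $\K=\{0,1\}^d$ was used only to obtain $X\supset\Pol$. Let $M$ be the set of $m\in\mathbb{Z}^d$ such that $\mathbb{C}e_m\subset X$ and $J_mX\subset X$. By Lemma~\ref{transl}, $M\supset\K$. The identities
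\[
J_m(\mathbb{C}e_n)=\mathbb{C}e_{2m-n},\qquad J_mJ_nJ_m=J_{2m-n}
\]
show that $M$ is stable under $(m,n)\mapsto2m-n$. Hence $M=\mathbb{Z}^d$ and $X\supset\Pol$.
\end{proof}

\end{document}
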